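# Gradient Flow for Matrix Denoising Has No Closed Form Beyond Scalar Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on the loss $\frac12\|X-UV^\top\|_F^2$ is a basic solvable model of nonconvex learning. It has been solved at rank one, and at higher rank when the imbalance $U^\top U-V^\top V$ is a multiple of the identity. Random initialization violates this condition almost surely. We prove that the condition is necessary. For every other imbalance, and almost every data matrix and initialization, the loss and the overlaps of a low-rank factorization are not classical functions of time in the sense of Painlevé and Umemura. No finite combination of algebraic operations, integrals, solutions of linear differential equations and abelian functions produces them. The same holds from random initialization at every width above one, for the high-dimensional limit of generic spiked models of rank at least two, and for deep networks with activations such as tanh. We also show that no differentially algebraic regularizer describes the implicit bias of a wide two-layer linear network. The proof rests on the final convergence rates: a closed form would force an integer combination of them to be algebraic in the data, and no such combination is.

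## 1 Introduction

In matrix denoising, a noisy matrix $X$ is approximated by a product $UV^\top$ of small rank, often by gradient descent. Zhuang & Song (2026) obtained the learning curves of the rectangular rank-one problem in closed form, and named multi-rank models as a direction for further work.

The multi-rank equations also govern a two-layer linear network with white inputs. Their exact solutions underlie much of what is understood about learning plateaus, early stopping, and lazy and rich training. Every known solution, however, needs a specially prepared initialization. This paper asks whether that restriction comes from the methods or from the dynamics. We show that it comes from the dynamics.

### 1.1 Related Works

Bodin & Macris (2021; 2023) solved symmetric denoising at rank one and at extensive rank. For linear networks, Saxe et al. (2014) treated initializations aligned with the data, and Fukumizu (1998) and Braun et al. (2022) treated zero imbalance. Tarmoun et al. (2021) and Dominé et al. (2025) allowed any multiple of the identity. The extensive-width analysis of Martin et al. (2026) assumes the same. A further solvable case arises at infinite width (Tu et al., 2024). For general initialization, convergence bounds are available (Min et al., 2021; Zhang & Peyré, 2026), but trajectories are not.

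The closest negative result known to us is that of Park (2024), who used differential Galois theory to prove non-integrability for a specific narrow two-layer network. Our result covers matrix factorization, identifies exactly which imbalances are solvable, and concerns individual learning curves. It also excludes special functions. Explicit implicit biases are known for special initializations (Azulay et al., 2021). Razin & Cohen (2020) and Vardi & Shamir (2021) excluded norms and data-independent regularizers in other models.

Our notion of closed form is the one used to show that the Painlevé transcendents are new functions (Nishioka, 1988; Umemura, 1990). The main algebraic tool is orthogonality to the constants (Hrushovski & Itai, 2003). Lemmas 1–3 below are field-theoretic forms of standard facts about it (Pillay, 1996, Chapter 7). Specialization theorems related to our Proposition 1 are due to Jaoui (2020) and Casale & Davy (2022). The use of a linearization along a special solution comes from Ziglin (1982) and Morales-Ruiz & Ramis (2001).

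### 1.2 Contributions

- We prove a dichotomy. A low-rank factorization has closed-form learning curves for almost all data if and only if its imbalance is scalar.
- We prove a transfer principle that spreads this obstruction to any analytic family containing one $2\times2$ example. It applies to random initialization, high-dimensional limits and deep nonlinear networks.
- We exclude implicit formulas built from differentially algebraic functions. In particular, no such regularizer describes the learned predictor, even if it may depend on the data and the initialization.

### 1.3 Notations and Organization

**Notations:** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\oplus$ for block-diagonal sums. Transposes of complex matrices involve no conjugation. "Almost every" refers to Lebesgue measure, in charts when on a manifold.

**Organization:** Section 2 defines the flow and the meaning of a closed form. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

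## 2 Problem Setup

Let $X\in\mathbb R^{p\times n}$, $U\in\mathbb R^{p\times r}$ and $V\in\mathbb R^{n\times r}$. The gradient flow of $\mathcal H=\frac12\|R\|_F^2$, where $R=X-UV^\top$, is

$$\dot U=RV,\qquad \dot V=R^\top U.\tag{1}$$

Put

$$Q=\begin{pmatrix}U\\V\end{pmatrix},\qquad J=I_p\oplus(-I_n),\qquad H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$

Since $\frac{d}{dt}\|Q\|_F^2=4\langle R,UV^\top\rangle\le\|X\|_F^2$, the solution exists for all $t\ge0$. The *imbalance*

$$D=U^\top U-V^\top V=Q^\top JQ$$

is conserved. We call it *scalar* if $D=dI_r$. This is automatic for $r=1$. When $r=1$ and $D=0$, the normalized factors follow the spherical flow of Zhuang & Song (2026).

For $r\le\min(p,n)$, let $\mathcal M_D$ be the manifold of real matrices $Q$ of rank $r$ with $Q^\top JQ=D$.

**Definition 1.** A function of $t$ is *classical* if, on some disc, it belongs to the last of a finite chain $\mathbb C=T_0\subset\dots\subset T_m$ of differential fields of meromorphic functions. Each $T_{j+1}$ must arise from $T_j$ by adjoining one of the following:

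1. an algebraic element;
2. the entries of an invertible solution of $Z'=AZ$, where $A$ has entries in $T_j$;
3. the abelian functions of a given lattice, evaluated at elements of $T_j$.

This class is closed under integration, composition, eigendecomposition and time-ordered exponentials. It contains the elementary, Bessel, hypergeometric and elliptic functions. The constants in a formula, and its shape, may depend on the data in any way.

The curves of Zhuang & Song (2026) are classical. They are built algebraically from Laplace transforms of measures whose Stieltjes transforms are algebraic, and such Laplace transforms solve linear equations with polynomial coefficients.

Definition 1 does not allow functional inversion. The next notion does.

**Definition 2.** An analytic function of several variables is *differentially algebraic* (DA) if its partial derivatives of all orders generate a field of finite transcendence degree. A matrix function is DA if all its entries are.

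Elementary functions are DA. The class is closed under algebraic operations, differentiation, composition and solving nondegenerate implicit equations.

## 3 Main Results

### 3.1 Learning Dynamics

**Theorem 1.** *(Dichotomy) Let $r\le\min(p,n)$ and let $D$ be a real symmetric $r\times r$ matrix.*

*(i) If $D=dI_r$, then with $K=H+\frac d2J$,*

$$Q_tQ_t^\top=e^{tK}Q_0\Big(I_r+Q_0^\top\int_0^te^{2sK}ds\;Q_0\Big)^{-1}Q_0^\top e^{tK}.\tag{2}$$

*In particular, $U_tV_t^\top$ and the loss are elementary functions of $t$.*

*(ii) If $D$ is not scalar, then for almost every $X$ and almost every $Q_0\in\mathcal M_D$, the loss $t\mapsto\mathcal H(U_t,V_t)$ is not classical. For each fixed $C\neq0$, the same holds for the overlap $t\mapsto\langle C,U_tV_t^\top\rangle$.*

*Proof:* See Appendix B. $\square$

Part (i) is the known Riccati solution (Fukumizu, 1998; Tarmoun et al., 2021; Dominé et al., 2025). Part (ii) shows that these works already cover every solvable imbalance.

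**Remark 1.** *(Mechanism)* We show that a closed form would make some exponential $e^{ct}$, $c\ne0$, a rational function of the weights. The exponent $c$ would then be algebraic in the data and the initialization. It would also be an integer combination of the convergence rates at the limit point. For scalar $D$, the rates do not depend on which minimizer is reached. For other $D$ they do, and the minimizer is selected transcendentally.

**Remark 2.** *(The hypotheses)* Null sets must be excluded, because aligned initializations decouple for every $D$. Some bound on $r$ is also needed. When $r\ge p+n$, the initialization $Q_0Q_0^\top=I$ gives a Riccati equation although $D$ is not scalar.

The next theorem has no upper bound on the width.

**Theorem 2.** *(Random Initialization)*

*(i) Let $p,n,r\ge2$. For almost every $(X,U_0,V_0)$, the loss along (1) is not classical.*

*(ii) Let $\phi$ be real-analytic with $\phi(0)=0\ne\phi'(0)$. Consider the network $x\mapsto W_L\phi(W_{L-1}\cdots\phi(W_1x))$ with $L\ge2$, whose input, hidden and output dimensions are all at least two. Train it by gradient flow on the squared loss of at least two samples. For almost every data set and initialization, the training loss is not classical.*

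*Proof:* See Appendix C. $\square$

One might hope that the high-dimensional limit restores solvability. Fix $r\ge2$ and let

$$X=U^*\Lambda V^{*\top}+Z,\qquad U_0=U^*A_u+U^\perp B_u,\qquad V_0=V^*A_v+V^\perp B_v.$$

Here $(U^*,U^\perp)$ and $(V^*,V^\perp)$ are deterministic with $2r$ orthonormal columns each. The $r\times r$ matrices $\Lambda,A_u,B_u,A_v,B_v$ are fixed, and $\Lambda$ is diagonal. As in Zhuang & Song (2026), $p/n\to c>0$, and the entries of $\sqrt nZ$ come from a standardized i.i.d. array with finite fourth moment.

**Corollary 1.** *(Deterministic Limits) The error $\|U^*\Lambda V^{*\top}-U_tV_t^\top\|_F^2$ converges almost surely, uniformly on compact time intervals, to a deterministic analytic function. For every $c$ and almost every $(\Lambda,A_u,B_u,A_v,B_v)$, this function is not classical.*

*Proof:* See Appendix C. $\square$

**Remark 3.** Corollary 1 concerns warm starts with general norms and overlaps. If $r$ is fixed and the initialization has i.i.d. centered entries, the imbalance becomes scalar in the limit, and that case is exceptional.

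### 3.2 Large-Time Limit

We next treat implicit formulas and the endpoint of training.

**Theorem 3.** *(No Implicit Formula) Let $p,n,r\ge2$.*

*(i) The map $(t,X,U_0,V_0)\mapsto U_tV_t^\top$ is not DA on any nonempty open set.*

*(ii) If $r>p+n$, the flow converges whenever $Q_0$ has rank $p+n$. The map $(X,U_0,V_0)\mapsto U_\infty$ is analytic on this set, and is not DA on any nonempty open subset.*

*Proof:* See Appendix D. $\square$

Consider the linear network $x\mapsto U(V^\top,w)x$ on $\mathbb R^{n+1}$, with $p,n\ge2$ and $r>p+n$. Train it on the first $n$ basis vectors, with the columns of $X$ as labels. The interpolating predictors are the matrices $(X,y)$ with $y\in\mathbb R^p$. The implicit bias is the choice of $y$.

**Corollary 2.** *(No Explicit Regularizer) There is no nonempty open set of $(X,U_0,V_0,w)$ on which the learned $y$ is a nondegenerate critical point of a DA function $\mathcal R(y;X,U_0,V_0,w)$.*

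*Proof:* The vector $w$ receives no gradient, so $y=U_\infty w$. Such an $\mathcal R$ would make $y$ DA as an implicit function. Then $U_\infty=\partial y/\partial w$ would be DA, contradicting Theorem 3. $\square$

## 4 Conclusions

Closed-form learning curves extend from rank one to higher rank exactly when the imbalance is scalar. Outside that case, the loss of a generic $2\times2$ factorization is already non-classical, and analytic families that contain this example inherit the property.

Three questions remain open. We do not treat the extensive-rank limit from i.i.d. initialization. We do not treat networks with a single output. Finally, Theorem 1 excludes integrals and special functions, while Theorem 3 excludes implicit DA formulas. Neither excludes a formula that combines functional inversion with arbitrary parameter-dependent integrals.

# Appendix

## A Mathematical Tools

### A.1 Results on Differential Fields

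Fields in this subsection are differential fields of characteristic zero. A *constant* is an element with zero derivative, and *independent* means algebraically independent. We use three standard facts (Kolchin, 1973).

- **(F1)** Suppose $E$ is algebraically closed in $N$, and $B\supset E$. Then $N\otimes_EB$ is a domain, and $B$ is algebraically closed in its fraction field, written $N*B$. If $N$ and $B$ lie in a common field and are independent over $E$, their compositum is $N*B$.
- **(F2)** Constants that are algebraically dependent over a field are algebraically dependent over its constants.
- **(F3)** Two extensions of a field embed, over that field, in a common extension.

Write $N_0=E$ and $N_k=N*N_{k-1}$.

**Definition 3.** The extension $N/E$ is *wild* if $E$ is algebraically closed in $N$ and, for every $B\supset E$, all constants of $N*B$ lie in $B$.

This is the property that model theorists call orthogonality to the constants.

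**Lemma 1.** *Let $E$ be algebraically closed in $N$. Then $N/E$ is wild if and only if the constants of every $N_k$ lie in $E$.*

*Proof:* Necessity follows by induction on $k$. Conversely, let $I\in N*B$ be a constant outside $B$. By (F1) it is transcendental over $B$. It is expressed through elements of $N$ and finitely many $b_1,\dots,b_m\in B$.

In $N_{m+1}*B$, the $m+1$ copies of $N$ give copies $I_0,\dots,I_m$ of $I$, which are independent over $B$. They all lie in $N_{m+1}(b_1,\dots,b_m)$, so they are dependent over $N_{m+1}$. By (F2) and the hypothesis they are dependent over $E\subset B$, a contradiction. $\square$

**Lemma 2.** *Let $N/E$ be wild. Let $N$ and $B\supset E$ be subfields of $\Omega$ that are independent over $E$. They remain independent if we adjoin to $B$ any of the following:*

*(a) constants;*

*(b) algebraic elements;*

*(c) a point $z$ of a connected algebraic group $G$, defined over an algebraically closed field of constants in $B$, whose logarithmic derivative $z'z^{-1}$ has coordinates in $B$.*

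*Proof:* (a) By (F1), the constants of the compositum $NB$ lie in $B$. By (F2), constants that are independent over $B$ are therefore independent over $NB$. This gives the claim. Part (b) is immediate.

(c) Let $Y$ be a generic point of $G$ over $\Omega$. Extend the derivation to $\Omega(Y)$ by $Y'Y^{-1}=z'z^{-1}$. Then $B(Y)$ is a differential field independent of $N$ over $E$. The point $Y^{-1}z$ has constant coordinates, and $B(z)\subset B(Y,Y^{-1}z)$. Apply (a). $\square$

Operations 2 and 3 of Definition 1 are instances of (c), with $G$ a general linear group and an abelian variety respectively.

**Lemma 3.** *Let $\mathbb C\subset F\subset N$ with $F/\mathbb C$ wild. There is a field $E$ with $\mathbb C\subset E\subset N$ such that $E\cap F=\mathbb C$ and $N/E$ is wild.*

*Proof:* By Zorn's lemma, choose $E$ maximal among the differential subfields of $N$ that contain $\mathbb C$ and are independent of $F$ over $\mathbb C$. Then $E\cap F=\mathbb C$, and $E$ is algebraically closed in $N$.

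Suppose $N/E$ is not wild. By Lemma 1, for some $B=N_k$ there is a constant $I\in(N*B)\setminus B$. The fields $N$ and $B(I)$ are not linearly disjoint over $E$, since otherwise $I\in NB\cap B(I)=B$. Choose $w_0,\dots,w_m\in B(I)$ linearly independent over $E$ and linearly dependent over $N$, with $m$ minimal. Then

$$w_0=\sum_{i=1}^mc_iw_i,$$

where the $c_i\in N$ are not all in $E$, and $w_1,\dots,w_m$ are linearly independent over $N$.

Let $B'=B*\dots*B$, with $m$ factors, and work in $N*B'$. The $j$th factor gives copies $I^{(j)}$ and $w_i^{(j)}$, with $w_0^{(j)}=\sum_ic_iw_i^{(j)}$. The determinant $\det(w_i^{(j)})_{i,j\ge1}$ is the antisymmetrization of $w_1\otimes\dots\otimes w_m$ over $N$, so it is nonzero. By Cramer's rule, all $c_i$ lie in $B''=B'(I^{(1)},\dots,I^{(m)})$.

The field $B'$ is independent of $N$ over $E$, hence of $F$ over $\mathbb C$. By Lemma 2(a), so is $B''$. Thus $B''\cap N$ contradicts the maximality of $E$. $\square$

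**Lemma 4.** *If $N/E$ is wild, then so is $N((\varepsilon))/E((\varepsilon))$, where the derivation acts on coefficients.*

*Proof:* We first show that if $A$ and $B$ are linearly disjoint over $E$, then $A((\varepsilon))$ and $B((\varepsilon))$ are linearly disjoint over $E((\varepsilon))$.

Let $S\subset A((\varepsilon))$ be a finite-dimensional $E((\varepsilon))$-subspace. The constant terms of $S\cap A[[\varepsilon]]$ form an $E$-space. Lift a basis of that space to $S\cap A[[\varepsilon]]$. A relation among the lifts over $B((\varepsilon))$ would give, at lowest order in $\varepsilon$, a relation among their constant terms over $B$. So the lifts are linearly independent over $B((\varepsilon))$, and in particular there are finitely many. By successive approximation in $\varepsilon$, they span $S$. This proves the claim.

By induction, the $k$th tensor power of $N((\varepsilon))$ over $E((\varepsilon))$ embeds in $N_k((\varepsilon))$. The tensor square is thus a domain, so $E((\varepsilon))$ is algebraically closed in $N((\varepsilon))$. The constants of $N_k((\varepsilon))$ lie in $E((\varepsilon))$, and Lemma 1 applies. $\square$

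**Proposition 1.** *(Transfer) Let $\Theta$ be a connected real or complex analytic manifold, and let $y(t;\theta)=\sum_jy_j(\theta)t^j$ have analytic coefficients. Suppose that, for some $\theta_0$, the series $y(\cdot\,;\theta_0)$ is a nonconstant element of a field $F\subset\mathbb C((t))$ that is wild over $\mathbb C$. Then there are countably many analytic functions on $\Theta$, none identically zero, outside whose zero sets $y(\cdot\,;\theta)$ is not classical.*

*Proof:* For each polynomial $P$ over $\mathbb Q$, the Taylor coefficients of $P(y,y',y'',\dots)$ are analytic functions on $\Theta$. Take the countable family of those that are not identically zero, and let $\theta$ avoid their zeros.

In a chart, choose a line $\theta(\varepsilon)$ with $\theta(0)=\theta_0$ on which no member of the family vanishes identically. Almost every direction will do. Put $N=\mathbb C((t))$ and

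$$\hat y=y(t;\theta(\varepsilon))\in N[[\varepsilon]].$$

The series $\hat y$ and $y(\cdot\,;\theta)$ satisfy the same differential equations over $\mathbb Q$. They therefore generate isomorphic differential fields.

Suppose $y(\cdot\,;\theta)$ is classical, with chain $T_0\subset\dots\subset T_m$. By (F3), embed $T_m$ and $N((\varepsilon))$ in one field so that $y(\cdot\,;\theta)=\hat y$. Take $E$ from Lemma 3. By Lemma 4, $N((\varepsilon))/E((\varepsilon))$ is wild.

Start from $B=E((\varepsilon))$ and apply Lemma 2, first to the constants $T_0$ and then to each step of the chain. It follows that $N((\varepsilon))$ is independent of $E((\varepsilon))T_m$ over $E((\varepsilon))$. Both fields contain $\hat y$, so $\hat y\in E((\varepsilon))$. Its constant term $y(\cdot\,;\theta_0)$ then lies in $E\cap F=\mathbb C$, a contradiction. $\square$

### A.2 Analyticity of the Limit

**Lemma 5.** *Suppose a real trajectory of (1) converges to a point with $UV^\top=X$ and $UU^\top\succ0$. Then the flow converges uniformly for $(X,U_0,V_0)$ in a complex neighborhood of its data. In particular, the limit map is analytic there.*

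*Proof:* We have

$$\dot R=-UU^\top R-RVV^\top.\tag{3}$$

The operator on the right is negative definite at the limit. Its Hermitian part stays uniformly negative definite for nearby complex $U,V$. In that neighborhood $R$ decays exponentially, and $\|\dot Q\|=O(\|R\|)$. A trajectory that comes close enough to the limit therefore stays in the neighborhood and converges at a uniform rate. All nearby data come this close at a common finite time. $\square$

## B Proof of Theorem 1

After checking part (i), we prove part (ii) in four steps.

1. In the $2\times2$ model, the limit point is not algebraic in the data.
2. No nonzero integer combination of the convergence rates is algebraic.
3. Almost every trajectory near a minimizer therefore generates a wild field.
4. Proposition 1 carries the conclusion to all dimensions.

### B.1 Scalar Imbalance and Preliminaries

Equation (1) can be written as

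$$\dot Q=HQ+\tfrac12JQD-\tfrac12QQ^\top Q.$$

If $D=dI_r$, then $\Sigma=QQ^\top$ satisfies $\dot\Sigma=K\Sigma+\Sigma K-\Sigma^2$. Differentiation shows that (2) solves this equation, which proves (i).

From now on $D$ is not scalar. Multiplying $Q$ on the right by an orthogonal matrix does not change $U_tV_t^\top$. So we may assume

$$D=\operatorname{diag}(d_1,\dots,d_r),\qquad d_1\ne0,\qquad d_1\ne d_2.$$

Let $\Theta_D$ be the set of complex pairs $\theta=(X,Q)$ with $\operatorname{rank}Q=r$ and $Q^\top JQ=D$. It is a smooth variety, because the constraint is a submersion at rank $r$.

It is also connected. By Witt's theorem, the complex orthogonal group of $J$ acts transitively on the admissible $Q$. Take $U,V$ diagonal, with entries satisfying $u_j^2-v_j^2=d_j$. This $Q$ is fixed by the reflection in the non-isotropic vector $(v_1e_1,u_1e_1)$. Hence the connected special orthogonal group already acts transitively.

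Thus $\Theta_D$ is irreducible. A nonzero holomorphic function on it vanishes only on a null set of its real points.

### B.2 The Limit Point Is Not Algebraic

In Sections B.2–B.4 we take $p=n=r=2$. For $\sigma_j>0$, define $u_j,v_j>0$ by

$$u_jv_j=\sigma_j,\qquad u_j^2-v_j^2=d_j,$$

and put $s_j=u_j^2+v_j^2=(d_j^2+4\sigma_j^2)^{1/2}$. Fix $\sigma_1$. Excluding countably many values, choose $\sigma_2$ so that

$$\sigma_2\ne\sigma_1,\qquad u_2\ne u_1,\qquad v_2\ne v_1,\qquad \frac{s_2\pm(d_1-d_2)}{s_1}\notin\mathbb Q.\tag{4}$$

Let $\theta_*$ be the equilibrium with $X=\operatorname{diag}(\sigma_j)$, $U=\operatorname{diag}(u_j)$ and $V=\operatorname{diag}(v_j)$. Let $\mathcal O$ be a small connected semialgebraic neighborhood of $\theta_*$ among the real points of $\Theta_D$.

An analytic function on $\mathcal O$ is called *algebraic* if it is algebraic over the field $\mathbb C(\Theta_D)$ of rational functions. Real-valued functions of this kind are Nash functions. Their derivatives, and their restrictions to smooth algebraic curves, are again algebraic (Bochnak et al., 1998, Chapter 8).

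By Lemma 5, the function $\chi=(V_\infty^\top V_\infty)_{12}$ is analytic in a full neighborhood of $\theta_*$.

**Lemma 6.** *The function $\chi$ is not algebraic on $\mathcal O$.*

*Proof:* **The linearized flow.** Keep $X=\operatorname{diag}(\sigma_j)$. Consider the invariant curve $U=\operatorname{diag}(u,u_2)$, $V=\operatorname{diag}(v,v_2)$, where

$$u=\frac12\Big(\omega+\frac{d_1}\omega\Big),\qquad v=\frac12\Big(\omega-\frac{d_1}\omega\Big).$$

It passes through $\theta_*$ at $\omega_*=u_1+v_1$. On it the flow is $\dot\omega=\rho\,\omega$, with

$$\rho=\sigma_1-uv=\sigma_1-\tfrac14\big(\omega^2-d_1^2\omega^{-2}\big).$$

Write $\partial=\omega\,d/d\omega$, so that $\partial u=v$ and $\partial v=u$.

Let $\eta$ be the first-order variation of $(U_{12},V_{12},U_{21},V_{21})$. Linearizing (1) gives

$$\dot\eta=M\eta,\qquad M=\rho\,(e_1e_2^\top+e_2e_1^\top)-\xi_1\xi_1^\top-\xi_2\xi_2^\top,\tag{5}$$

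where $\xi_1=(v_2,0,0,u)^\top$ and $\xi_2=(0,u_2,v,0)^\top$. The variation of $D_{12}$ is $\kappa^\top\eta$, where $\kappa=(u,-v,u_2,-v_2)^\top$.

Let $\psi(\omega)$ be the gradient of $\chi$ in these four coordinates. Since $\chi$ is constant along trajectories, $\psi^\top\eta$ is constant along solutions of (5). As $M$ is symmetric,

$$\rho\,\partial\psi=-M\psi.\tag{6}$$

Suppose $\chi$ is algebraic on $\mathcal O$. Then the restriction of $\psi(\omega)$ to the hyperplane $\kappa^\top\eta=0$ is algebraic in $\omega$. Rotating the two hidden units gives the variation $\eta^0=(u,v,-u_2,-v_2)^\top$. It satisfies $\kappa^\top\eta^0=d_1-d_2\ne0$ and $\psi^\top\eta^0=v_1^2-v_2^2$. Hence all of $\psi$ is algebraic in $\omega$.

**Finite singularities.** The singular points of (6) in $\mathbb C\setminus\{0\}$ are the zeros of $\rho$. At these points $\partial\rho=-(u^2+v^2)=\pm s_1\neq0$, so the zeros are simple. The residue matrix of (6) is $M/(u^2+v^2)$, with eigenvalues

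$$0,\qquad0,\qquad-\frac{u^2+v_2^2}{u^2+v^2},\qquad-\frac{v^2+u_2^2}{u^2+v^2}.$$

The last two have the form $-\frac12\pm\frac{s_2\pm(d_1-d_2)}{2s_1}$, so they are irrational by (4).

Expand any branch of $\psi$ at such a point in a Puiseux series, and group the terms by their exponent modulo $\mathbb Z$. Each nonzero group solves (6). Its leading exponent is then a rational eigenvalue of the residue, hence zero. Every branch of $\psi$ is therefore holomorphic at every point of $\mathbb C\setminus\{0\}$. Being algebraic, $\psi$ is a Laurent polynomial in some root $\omega^{1/m}$.

**Degrees.** Define the Laurent polynomials $f=(\partial\psi_1+\psi_2)/v_2$ and $g=(\partial\psi_2+\psi_1)/u_2$. Then (6) reads

$$\rho f=v_2\psi_1+u\psi_4,\qquad\partial\psi_4=uf,\qquad\rho g=u_2\psi_2+v\psi_3,\qquad\partial\psi_3=vg.\tag{7}$$

Also $(\partial\pm1)(\psi_1\pm\psi_2)=v_2f\pm u_2g$. So every exponent occurring in $\psi_1$ or $\psi_2$ either equals $\pm1$ or occurs in $f$ or $g$.

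Suppose $(f,g)\ne0$, and write $f_k,g_k$ for the coefficients of $\omega^k$. At least one of the following cases holds.

- The largest exponent $k$ in $(f,g)$ satisfies $k\ge0$. Comparing coefficients of $\omega^{k+2}$ in (7) gives $-(f_k,g_k)=(f_k,g_k)/(k+1)$.
- The smallest exponent $k$ in $(f,g)$ satisfies $k\le0$. Comparing coefficients of $\omega^{k-2}$ and dividing by $d_1^2/4$ gives $(f_k,g_k)=(f_k,g_k)/(k-1)$.

Both are impossible, so $f=g=0$. By (7), $\psi_3$ and $\psi_4$ are constant, $\psi_1=-u\psi_4/v_2$ and $\psi_2=-v\psi_3/u_2$. The equation $f=0$ then gives $\psi_3/u_2=-\psi_4/v_2$. Thus $\psi$ is a constant multiple of $\kappa$.

**The contradiction.** At $\omega_*$, the vectors $\eta^1=(u_1,0,0,-v_2)^\top$ and $\eta^2=(0,v_1,-u_2,0)^\top$ lie in $\ker M$. These variations are stationary, so on them $\psi^\top\eta$ equals the variation $v_1\eta_2+v_2\eta_4$ of $(V^\top V)_{12}$. Therefore

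$$\det\begin{pmatrix}\psi^\top\eta^1&\psi^\top\eta^2\\\kappa^\top\eta^1&\kappa^\top\eta^2\end{pmatrix}
=\det\begin{pmatrix}-v_2^2&v_1^2\\u_1^2+v_2^2&-v_1^2-u_2^2\end{pmatrix}=\sigma_2^2-\sigma_1^2\ne0.$$

So $\psi$ is not a multiple of $\kappa$. $\square$

### B.3 The Convergence Rates Are Not Algebraic

Let $a_1,a_2$ be the eigenvalues of $U_\infty^\top U_\infty$, and $b_1,b_2$ those of $G=V_\infty^\top V_\infty$. By (4), they are simple, and hence analytic on $\mathcal O$. Put $z=(a_1,a_2,-b_1,-b_2)$.

By (3), the convergence rates are $\mu_{ij}=a_i+b_j$. Their integer combinations have the form $\boldsymbol k\cdot z$, with $\boldsymbol k\in\mathbb Z^4$ and $\sum_ik_i=0$.

**Lemma 7.** *For every such $\boldsymbol k\ne0$, the function $\boldsymbol k\cdot z$ is not algebraic on $\mathcal O$.*

*Proof:* From $U_\infty V_\infty^\top=X$ and $U_\infty^\top U_\infty=G+D$ we get

$$\sum_iz_i=\operatorname{tr}D,\qquad\sum_iz_i^2=\operatorname{tr}D^2+2\|X\|_F^2,\qquad\prod_iz_i=(\det X)^2.$$

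Write $P(x)=\prod_i(x-z_i)=x^4-c_1x^3+c_2x^2-c_3x+c_4$. Then $c_1$ is constant, and $c_2,c_4$ are algebraically independent polynomials in $X$.

We claim that $c_3$ is transcendental over $\mathbb C(\Theta_D)$. Otherwise all $z_i$ would be algebraic. We have

$$\operatorname{tr}G=b_1+b_2,\qquad2\operatorname{tr}(GD)=a_1^2+a_2^2-b_1^2-b_2^2-\operatorname{tr}D^2.$$

Since $d_1\ne d_2$, these equations determine $G_{11}$ and $G_{22}$. Then $\chi^2=G_{11}G_{22}-b_1b_2$ would be algebraic, contradicting Lemma 6.

There is therefore a derivation $\delta$ of $\mathbb C(\Theta_D)(z)$ that vanishes on $\mathbb C(\Theta_D)$ and has $\delta c_3=1$. Differentiating $P(z_i)=0$ gives $\delta z_i=z_i/P'(z_i)$. If $\boldsymbol k\cdot z$ were algebraic, $\delta$ would annihilate it, so that

$$\sum_i\frac{k_iz_i}{\prod_{j\ne i}(z_i-z_j)}=0.$$

Since $c_2,c_3,c_4$ are algebraically independent, this identity holds on the whole hyperplane $\sum_iz_i=\operatorname{tr}D$. Its residue along $z_i=z_j$ gives $k_i=k_j$. Together with $\sum_ik_i=0$, this forces $\boldsymbol k=0$. $\square$

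### B.4 The Field of a Trajectory Is Wild

Let $F_\theta\subset\mathbb C((t))$ be the field generated over $\mathbb C$ by the entries of $Q_t$, for the data $\theta$. By (1), it is a differential field.

**Proposition 2.** *For almost every $\theta\in\mathcal O$, the extension $F_\theta/\mathbb C$ is wild.*

*Proof:* **Expansion in exponentials.** By Lemma 7, no $\boldsymbol k\cdot z$ with $\boldsymbol k\ne0$ and $\sum_ik_i=0$ vanishes identically. Discard the null set where one of them vanishes. The rates then have no resonance $\mu_{ij}=\sum m_{kl}\mu_{kl}$ with integers $m_{kl}\ge0$ and $\sum m_{kl}\ge2$. Indeed, such a resonance corresponds to a vector $\boldsymbol k$ with $k_1+k_2=\sum m_{kl}-1\ne0$.

For fixed $X$, the limit map is an analytic retraction onto the manifold $\{R=0\}$. Its fiber through $Q_\infty$ is an invariant analytic manifold transverse to $\{R=0\}$. On this fiber $R$ is a local coordinate, and by (3) the linear part of the flow has eigenvalues $-\mu_{ij}$.

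Poincaré's theorem states that an analytic vector field with negative nonresonant eigenvalues is analytically linearizable (Ilyashenko & Yakovenko, 2008, §5). Hence, for large $\operatorname{Re}t$,

$$Q_t=\sum_\mu Q^{(\mu)}e^{-\mu t}.\tag{8}$$

The series converges absolutely. The index $\mu$ runs over the nonnegative integer combinations of the rates, which form a discrete set.

**A field that is not wild contains an exponential.** Suppose $F_\theta/\mathbb C$ is not wild. The fraction field of its $k$th tensor power is generated by $Q_{t_1},\dots,Q_{t_k}$, for independent variables $t_j$, with derivation $\sum_j\partial/\partial t_j$. By Lemma 1, for some $k$ it contains a function $I\notin\mathbb C$ that is unchanged when all $t_j$ are shifted by the same $\tau$.

Expand the numerator and denominator of $I$ by (8), and let $\tau\to+\infty$. Since $I$ is nonzero and does not depend on $\tau$, it equals the ratio of the two leading terms. These are finite sums of exponentials.

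Now fix all variables but one at generic values, retaining a variable on which $I$ depends. We obtain a nonconstant $h\in F_\theta$ of the form

$$h=\frac{\sum_c\alpha_ce^{ct}}{\sum_c\beta_ce^{ct}},$$

where $c$ runs over finitely many integer combinations of the rates. So $\sum_c(\alpha_c-h\beta_c)e^{ct}=0$ is a nontrivial linear relation over $F_\theta$.

Take a shortest relation $\sum_cf_ce^{ct}=0$ of this kind, and divide it by one of its terms, so that this term becomes $1$. Differentiating gives a shorter relation, so each remaining term is a nonzero constant. Therefore $e^{ct}\in F_\theta$ for some $c=\boldsymbol k\cdot z(\theta)$ with $\boldsymbol k\ne0$ and $\sum_ik_i=0$.

**Such exponents are algebraic.** Let $S_m\subset\Theta_D\times\mathbb C$ consist of the pairs $(\theta,c)$ for which there are polynomials $P_1,P_2$ of degree at most $m$ with

$$P_1(Q_t)\equiv e^{ct}P_2(Q_t),\qquad P_2(Q_t)\not\equiv0.$$

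All Taylor coefficients at $t=0$ are polynomial in $(\theta,c,P_1,P_2)$. The first condition is thus Zariski closed, and the second is Zariski open. By Chevalley's theorem, $S_m$ is constructible.

Its fibers over $\Theta_D$ are countable. This is because exponentials with $\mathbb Q$-linearly independent exponents are algebraically independent, while $F_\theta$ has finite transcendence degree. So $S_m$ is not Zariski dense, and it lies in the zero set of a polynomial $\Phi_m(\theta,c)$ that is nonzero on $\Theta_D\times\mathbb C$.

Suppose wildness failed on a set of positive measure. For some pair $(m,\boldsymbol k)$, the analytic function $\Phi_m(\theta,\boldsymbol k\cdot z(\theta))$ would then vanish on a set of positive measure, and hence on all of $\mathcal O$. This contradicts Lemma 7. $\square$

### B.5 General Dimensions

Return to general $p,n,r$. After permuting rows and columns, assume that the upper left $2\times2$ block $C^\circ$ of $C$ is nonzero.

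In the $2\times2$ model, the loss is nonconstant whenever $R_0\neq0$. The initial derivative of the overlap is

$$\big\langle U_0U_0^\top C^\circ+C^\circ V_0V_0^\top,\;R_0\big\rangle,$$

which is nonzero almost everywhere on $\mathcal O$. By Proposition 2, we can fix $\theta^\circ=(X^\circ,U^\circ,V^\circ)\in\mathcal O$ for which both curves are nonconstant and $F_{\theta^\circ}$ is wild.

For $3\le j\le r$, choose $u_j,v_j>0$ with $u_j^2-v_j^2=d_j$. Define $\theta_0\in\Theta_D$ by

$$X=X^\circ\oplus\operatorname{diag}(u_jv_j),\qquad U_0=U^\circ\oplus\operatorname{diag}(u_j),\qquad V_0=V^\circ\oplus\operatorname{diag}(v_j),$$

padded with zeros. Only the first block moves. So the loss and the overlap at $\theta_0$ are nonconstant elements of $F_{\theta^\circ}$.

The Taylor coefficients of both curves are polynomials on $\Theta_D$. Proposition 1, together with the last statement of Section B.1, proves (ii). $\square$

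## C Proofs of Theorem 2 and Corollary 1

Fix a point $\theta^\circ$ as in Section B.5, for any non-scalar $2\times2$ imbalance. Classical functions remain classical under linear changes of time.

### C.1 Proof of Theorem 2

For (i), apply Proposition 1 on the space of all $(X,U_0,V_0)$, taking for $\theta_0$ the point $\theta^\circ$ padded with zeros.

For (ii), let $\epsilon\ne0$ and rescale the outer layers, the labels and time:

$$W_1=\epsilon\widetilde W_1,\qquad W_L=\epsilon\widetilde W_L,\qquad y_i=\epsilon^2\widetilde y_i,\qquad t=\epsilon^{-2}\widetilde t.$$

The loss becomes $\epsilon^4\widetilde{\mathcal H}$, where $\widetilde{\mathcal H}$ is the loss of the network with activation $\phi(\epsilon\,\cdot)/\epsilon$. In the time $\widetilde t$, the outer layers descend $\widetilde{\mathcal H}$ at rate $1$, and the inner layers descend it at rate $\epsilon^2$. This system is jointly analytic in $\epsilon\in\mathbb R$, the data and the weights.

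At $\epsilon=0$ the network is linear and its inner layers are frozen. Make the following choices there.

- The inner layers are $I_2\oplus0$.
- The outer layers are $\widetilde W_L=U^\circ\oplus0$ and $\widetilde W_1=V^{\circ\top}\oplus0$.
- The first two inputs are $\phi'(0)^{1-L}e_1$ and $\phi'(0)^{1-L}e_2$, and their labels are the columns of $X^\circ$, padded with zeros.
- All other inputs and labels are zero.

The flow is then (1) with data $\theta^\circ$. By Proposition 1 and Fubini's theorem, there is an $\epsilon\ne0$ for which $\widetilde{\mathcal H}$ is non-classical for almost all data and weights. Undoing the rescaling proves (ii). $\square$

### C.2 Proof of Corollary 1

Introduce a noise level $\nu$, so that $X=U^*\Lambda V^{*\top}+\nu Z$. By repeated differentiation of (1), each Taylor coefficient of the error at $t=0$ is a fixed polynomial in the parameters $(\nu,\Lambda,A_u,B_u,A_v,B_v)$ and in quantities

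$$x^\top(ZZ^\top)^jx',\qquad y^\top(Z^\top Z)^jy',\qquad x^\top(ZZ^\top)^jZy.$$

Here $x,x'$ are columns of $(U^*,U^\perp)$, and $y,y'$ are columns of $(V^*,V^\perp)$.

Under our assumptions $\|Z\|$ is almost surely bounded. Moreover, for deterministic unit vectors, the forms $x^\top(ZZ^\top-\zeta)^{-1}x$, $y^\top(Z^\top Z-\zeta)^{-1}y$ and $x^\top(ZZ^\top-\zeta)^{-1}Zy$ converge almost surely to deterministic limits, uniformly on a large circle (Zhuang & Song, 2026, Lemma 4). By polarization and Cauchy's formula, the displayed quantities converge almost surely to constants. Each Taylor coefficient therefore converges to a polynomial in the parameters.

The vector field in (1) is cubic, with bounds that do not depend on the dimension. Also $\frac d{dt}\|Q\|_F^2\le2\|X\|\,\|Q\|_F^2$. So the error extends holomorphically, with a uniform bound, to a fixed complex neighborhood of any interval $[0,T]$. Vitali's theorem gives the asserted convergence.

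At $\nu=0$ and $B_u=B_v=0$, the limit is twice the loss of the $r\times r$ flow with data $(\Lambda,A_u,A_v)$. Rotate $\theta^\circ$ so that $X^\circ$ is diagonal, which changes neither its loss nor its field, and pad it with zeros. Proposition 1 then shows that the limit is non-classical for almost all parameters. Fubini's theorem and the symmetry $(X,Q,t)\mapsto(\nu X,\sqrt\nu\,Q,t/\nu)$ give the statement for $\nu=1$. $\square$

## D Proof of Theorem 3

Being DA on an open subset is equivalent to being DA on the whole connected domain, since restriction is an isomorphism of the fields involved.

We use the following extension of Hölder's theorem (Hardouin & Singer, 2008, §3.1). Let $f\neq0$ be meromorphic on $\mathbb C$, with $f(x+1)=b(x)f(x)$ for a rational function $b$. If $f$ satisfies an algebraic differential equation, then $b(x)=c\,h(x+1)/h(x)$ for a constant $c$ and a rational function $h$.

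### D.1 A Gamma Function in the $2\times2$ Flow

For $0<\lambda<2$ and $\zeta>0$, take

$$X=\operatorname{diag}(1,\lambda),\qquad U_0=V_0=\begin{pmatrix}(1+\zeta^2)^{-1/2}&\epsilon\\0&\sqrt\lambda\end{pmatrix}.\tag{9}$$

Then $U_t=V_t$ for all $t$. At $\epsilon=0$, the first diagonal entry of $U_tU_t^\top$ is $w_t=(1+\zeta^2e^{-2t})^{-1}$, which solves $\dot w=2w(1-w)$.

Let $x_t$ and $\beta_t$ be the derivatives at $\epsilon=0$ of $(U_tU_t^\top)_{12}$ and $(U_t)_{21}$. Linearizing (1) gives

$$\dot x=(1-\lambda-2w)x,\qquad\dot\beta=-\sqrt w\,x,\qquad x_0=\sqrt\lambda,\qquad\beta_0=0.$$

Hence $x_t=\sqrt\lambda\,(w_t/w_0)\,e^{-(1+\lambda)t}$, and

$$\beta_t=-\sqrt\lambda\,(1+\zeta^2)\,\zeta^{-1-\lambda}\int_{\zeta e^{-t}}^{\zeta}\frac{s^\lambda\,ds}{(1+s^2)^{3/2}}.\tag{10}$$

We claim that neither $\beta_t$, as a function of $(t,\lambda,\zeta)$, nor $\beta_\infty$ is DA. Otherwise the integral in (10) would be DA. It would then satisfy a nontrivial polynomial differential equation in $\lambda$ with constant coefficients, valid for all values of the other variables. Letting $t\to\infty$ and then $\zeta\to\infty$, the same equation would hold for

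$$\int_0^\infty\frac{s^\lambda\,ds}{(1+s^2)^{3/2}}=\frac1{\sqrt\pi}\,\Gamma\Big(\frac{1+\lambda}2\Big)\,\Gamma\Big(1-\frac\lambda2\Big).$$

As a function $f$ of $x=\lambda/2$, this satisfies $f(x+1)=-\frac{x+1/2}{x}f(x)$. The multiplier has one pole and no zero in $\mathbb Z$. Any function $c\,h(x+1)/h(x)$ has equally many zeros and poles there. This proves the claim.

### D.2 Proof of Part (i)

Suppose $W=U_tV_t^\top$ is DA. Padding with zeros reduces the problem to $p=n=r=2$. When $U_t$ is invertible, the matrix $A=U_tU_t^\top$ satisfies

$$V_tV_t^\top=W^\top A^{-1}W,\qquad\dot W=AR+RW^\top A^{-1}W.$$

Consider the point $t=0$, $X=2I$, $U_0=\sqrt2\,I$, $V_0=I/\sqrt2$. There the derivative of the last expression with respect to $A$ is $\frac34$ times the identity. So the symmetric part of this equation determines $A$ as a nondegenerate implicit function of $(X,W,\dot W)$. It follows that $\Sigma_t=Q_tQ_t^\top$ is DA.

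Next, $\Sigma_tJQ_t=Q_tD$ and $Q_t^\top JQ_t=D$. Restrict to an open set where $D$ has distinct nonzero eigenvalues. In an eigenbasis of $D$, the columns of $Q_t$ are eigenvectors of $\Sigma_tJ$ for simple eigenvalues, with prescribed nonzero $J$-norms. So $Q_t$ is algebraic over the entries of $\Sigma_t$ and $D$, and is DA. Then $\beta_t$ is DA, contradicting Section D.1.

### D.3 Proof of Part (ii)

If $Q_0$ has rank $p+n$, then $D$ has $p$ positive eigenvalues. Since $U_t^\top U_t\succeq D$, the matrix $U_tU_t^\top$ is bounded below by a positive constant for all $t$. By (3), $R_t$ decays exponentially. As $\|\dot Q\|_F\le\|R\|_F\|Q\|_F$, the flow converges, and its limit satisfies the hypothesis of Lemma 5.

The set of all data satisfying that hypothesis is open. It contains the data of full rank, which are dense and, because $r>p+n$, connected. The set is therefore connected, and $U_\infty$ is analytic on it.

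This set also contains (9) for small $\epsilon$, once we append $I_{p-2}$ to $U_0$ as a diagonal block and pad everything else with zeros. If $U_\infty$ were DA on any open subset, then $\beta_\infty$ would be DA. This contradicts Section D.1. $\square$
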